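\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\MBK}{\mathbb{M}_{\mathrm{BK}}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cpi}{\pi_{\mathrm{CHK}}}
\newcommand{\lpi}{\pi_{\mathrm{LOO}}}

\title{Normal Bandits of Unknown Variances at a Finite Horizon:\\
\large The Exact Logarithm in the Regret, and Why a Noisy Best Bandit Helps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller samples sequentially from $N\ge2$ normal populations whose means and variances are all unknown. Cowan, Honda and Katehakis bounded the regret of an inflated sample mean policy by the asymptotically optimal multiple of $\ln n$, plus a remainder that increases with the variance of the best population. We determine how far this finite horizon bound can be improved by policies whose regret is logarithmic uniformly in the parameters. The factor $\ln n$ charged to population $i$ can be replaced by $\ln(n/H_i)$, where $H_i$ is an explicit function of the means and of the variances of the \emph{other} populations. Away from near ties, our lower and upper bounds have the same constant and differ by a term of order $\ln\ln n$, uniformly in $N$ and in the parameters. A remainder of that order is unavoidable. In particular, the attainable regret \emph{decreases} with the variance of the best population. Indices computed from the horizon and a population's own outcomes cannot realize this gain: on an example with two populations their regret is at least of order $\ln n$, while $O(\ln\ln n)$ is attainable.
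\end{abstract}

\section{Introduction and Summary}

A controller has access to $N\ge 2$ populations, or bandits. The $k$th sample from bandit $i$ is $X^i_k\sim N(\mu_i,\sigma_i^2)$, with $\sigma_i>0$, and all samples are independent. The instance $\theta=(\underline\mu,\underline\sigma^2)$ is unknown. Write $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $\sigma_*^2$ be the variance of an optimal bandit. The mean and variance of the first $k$ samples from bandit $i$ are $\bar X^i_k$ and $S_i^2(k)=\sum_{s\le k}(X^i_s-\bar X^i_k)^2/k$.

A policy $\pi$, possibly randomized, chooses the bandit $\pi(t+1)$ from the first $t$ outcomes. If it samples bandit $i$ a total of $T_i(n)$ times in $n$ rounds, its regret is
\[
R_\pi(n)=\sum_{i=1}^N\Delta_i\,\E[T_i(n)].
\]
We write $x\vee y=\max(x,y)$ and $\ln_+x=0\vee\ln x$. The letter $C$ denotes an absolute constant, which may change from line to line. Define
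\[
K(x,s)=\tfrac12\ln\Big(1+\frac{x^2}{s^2}\Big),\qquad g(x,s)=x+\frac{s^2}{x},\qquad K_i=K(\Delta_i,\sigma_i).
\]

Extending \citet{LR85}, \citet{BK96} showed that a policy with sub-polynomial regret on every instance satisfies
\begin{equation}\label{eq:bk}
\liminf_{n\to\infty}\frac{R_\pi(n)}{\ln n}\ge\MBK=\sum_{i:\Delta_i>0}\frac{\Delta_i}{K_i}.
\end{equation}
\citet{CHK15} attained this bound with the following policy.

\begin{tcolorbox}[colback=blue!1,arc=3pt]
\textbf{Policy $\cpi$.} After three samples from every bandit, choose $\pi(t+1)$ to maximize
\[
\bar X^i_{T_i(t)}+S_i(T_i(t))\sqrt{t^{2/(T_i(t)-2)}-1}.
\]
\end{tcolorbox}

Their finite horizon bound is $\MBK\ln n+O((\ln n)^{3/4}\ln\ln n)$, and the leading coefficient of its remainder is proportional to $\sigma_*^3$. By \eqref{eq:bk}, the main term cannot be improved when $\theta$ is fixed and $n\to\infty$. A finite horizon bound, however, concerns all pairs $(n,\theta)$ at once. We ask what its main term should be, and how it should depend on $\sigma_*$.

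Some restriction on policies is needed, since always sampling one bandit is perfect on some instances. We use the form of the bound that \citet{ACF02} stated for UCB1-NORMAL. Let
\[
G(\theta)=\sum_{i:\Delta_i>0}g(\Delta_i,\sigma_i)=\sum_{i:\Delta_i>0}\Big(\Delta_i+\frac{\sigma_i^2}{\Delta_i}\Big).
\]
For $A\ge1$, call $\pi$ \textbf{\textit{$(A,n)$-regular}} if
\[
R_\pi(n)\le A\,G(\theta)\quad\text{for every $\theta$ with a unique optimal bandit.}
\]
The policy may depend on $A$ and $n$. The UCB1-NORMAL bound corresponds to $A=256\ln n$. Since $G$ is within constant factors of $\MBK+\sum_i\Delta_i$, regularity with $A=n^{o(1)}$ is a uniform counterpart of the hypothesis behind \eqref{eq:bk}.

For each sub-optimal bandit $i$, define
\begin{equation}\label{eq:H}
H_i=\frac1{\Delta_i}\sum_{j\ne i}g(\Delta_i\vee\Delta_j,\sigma_j),\qquad \ell_i(n)=\ln_+\frac n{H_i},
\end{equation}
and put
\[
\B(n)=\sum_{i:\Delta_i>0}\frac{\Delta_i}{K_i}\,\ell_i(n).
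\]
Our central result, Theorem~\ref{thm:opt}, is that the correct main term is $\B(n)$. The sum in \eqref{eq:H} leaves out $\sigma_i$ and includes $\sigma_*$. For two bandits,
\begin{equation}\label{eq:two}
\B(n)=\MBK\,\ln_+\frac{n}{1+\sigma_*^2/\Delta^2}.
\end{equation}

The policy that attains $\B(n)$ estimates $H_i$ as it runs, and does not use the horizon. Below, $\bar X_j$, $S_j$ and $T_j$ denote the values after $t$ rounds.

\begin{tcolorbox}[colback=blue!1,arc=3pt]
\textbf{Policy $\lpi$ (leave one out).}
\begin{itemize}
\item[i)] Begin with two samples from every bandit.
\item[ii)] For $t\ge2N$, each $i$, and $x>0$, put
\[
\hat H_i(x)=\frac1x\sum_{j\ne i}g\big(x+(\bar X_i-\bar X_j)_+,\,S_j\big).
\]
Let $w_i$ be the largest $x>0$ such that
\begin{equation}\label{eq:policy}
(T_i-1)K(x,S_i)\le\ln_+\frac{t}{\hat H_i(x)}+7\ln\ln t .
\end{equation}
\item[iii)] Choose $\pi(t+1)$ to maximize $u_i=\bar X_i+w_i$.
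\end{itemize}
\end{tcolorbox}

\noindent{\bf Remark 1}

1) Both sides of \eqref{eq:policy} are continuous in $x$, and $\hat H_i\ge1$. Hence $w_i$ exists almost surely and gives equality in \eqref{eq:policy}. So $u_i$ is again an inflated sample mean, $u_i=\bar X_i+S_i\sqrt{\tilde t^{\,2/(T_i-1)}-1}$, with the effective time $\tilde t=(\ln t)^7(1\vee t/\hat H_i(w_i))$.

2) Formula \eqref{eq:two} has a simple explanation. Sampling an apparently inferior bandit insures against the possibility that it is the best one. In that event the present leader is sub-optimal, and the controller will spend about $\sigma_*^2/\Delta^2$ samples on it in any case. Little is gained by pushing the probability of a mistake below $\sigma_*^2/(n\Delta^2)$.

3) For fixed $\theta$ we have $\ell_i(n)=\ln n-O(1)$, in agreement with \eqref{eq:bk}. The gain is of first order when $H_i$ is a power of $n$. The constant $7$ was chosen for the proof, and we make no claim about performance at short horizons.

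\medskip
The closest earlier work concerns a known common variance. \citet{Lai87} replaced $\ln n$ by $\ln(n\Delta_i^2/\sigma^2)$, and \citet{RZ24} proved a finite horizon version with the exact constant. \citet{Lat16,Lat18} introduced the principle that the confidence level for bandit $i$ should be set by the regret on the instance where $i$ is best. For unit variances he obtained upper and lower bounds, up to constant factors and $\ln\ln n$ terms, with $\sum_j1/(\Delta_i(\Delta_i\vee\Delta_j))$ in the role of $H_i$. We follow his principle. With equal variances it hardly matters whether the term $j=i$ is present, and the effect in \eqref{eq:two} cannot be seen.

For unknown variances, \citet{HT14} showed that Thompson sampling with suitable priors attains \eqref{eq:bk}. The sharpest main term we know of is that of \citet{CH19}, who also use the factor $T_i-1$. They obtain $\ln(n/N)$ to first order when discrepancies and variances lie in ranges sub-polynomial in $N$. For unit variances, $N=n^\zeta$ and discrepancies $n^{-\eta}$, they leave a gap between the lower coefficient $1-\zeta-2\eta$ and the upper coefficient $1-\zeta-\eta$. On such instances $\lpi$ attains the lower one without knowing the variances. We have found no earlier result that identifies the main term uniformly over unequal variances.

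Section~\ref{sec:main} proves the lower bound (Theorem~\ref{thm:lower}) and the bound for $\lpi$ (Theorem~\ref{thm:upper}), combines them (Theorem~\ref{thm:opt}), and shows that the remainder has the right order (Theorem~\ref{thm:rem}). Section~\ref{sec:comp} shows that policies which score each bandit separately are held to the main term $\MBK\ln n$ (Theorem~\ref{thm:local}).

\section{The Lower Bound and a Matching Finite Time Bound}\label{sec:main}

The upper bound rests on two estimates for a single sequence of i.i.d.\ $N(\mu,\sigma^2)$ variables, with running mean $\bar X_k$ and variance $S^2(k)$. Both are proved in the Appendix.

\begin{proposition}\label{prop:max}
For $n\ge2$ and $z\ge e$,
\[
\Prob\Big(\max_{2\le k\le n}(k-1)K(\bar X_k-\mu,S(k))\ge\ln z\Big)\le\frac{7\sqrt{\ln z}\,\log_2(4nz^2)}{z}.
\]
\end{proposition}

\begin{proposition}\label{prop:renewal}
For $\Delta>0$ and $L\ge0$,
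\[
\sum_{k\ge2}\Prob\Big((k-1)K(\mu+\Delta-\bar X_k,S(k))\le L\Big)\le\frac{L+9}{K(\Delta,\sigma)}+1 .
\]
\end{proposition}

We also use the following elementary facts, valid for $x,s>0$ and $c\ge1$:
\begin{gather}
K(cx,s)\le c^2K(x,s),\qquad \frac{2s^2}{x}\le\frac{x}{K(x,s)}\le2g(x,s),\label{eq:K}\\
g(x,s)\ge2s,\qquad g(x',s)\le c\,g(x,s)\ \text{ if }\ 1/c\le x'/x\le c.\label{eq:g}
\end{gather}

The lower bounds use a standard change of measure \citep[Eqs.~(6) and (11)]{GMS19}. Let $\E,\E'$ refer to instances $\theta,\theta'$, and let $I_j$ be the Kullback--Leibler divergence of the law of bandit $j$ under $\theta$ from its law under $\theta'$. For every $[0,1]$-valued function $U$ of the first $n$ rounds,
\begin{equation}\label{eq:com}
\sum_j\E[T_j(n)]\,I_j\ \ge\ \E[U]\ln\frac1{\E'[U]}-\ln2 .
\end{equation}
If only bandit $i$ is changed, the outcome sequences of the other bandits may be regarded as part of the controller's randomization. In that case \eqref{eq:com} also holds conditionally on any event $\Omega$ determined by those sequences and by independent auxiliary variables.

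\begin{theorem}\label{thm:lower}
Let $n\ge8$ and let $\pi$ be $(A,n)$-regular. For every instance and every sub-optimal bandit $i$,
\begin{equation}\label{eq:lower1}
\E[T_i(n)]\ge\frac{\ell_i(n)-\ln A-2\ln\ln n-3}{K_i+(\ln n)/n}.
\end{equation}
If $K_i\ge(\ln n)^2/n$, then
\begin{equation}\label{eq:lower2}
\E[T_i(n)]\ge\frac{\ell_i(n)-\ln A-2\ln\ln n-4}{K_i}.
\end{equation}
For $\Omega$ as above, both bounds hold for $\E[T_i(n)\mid\Omega]$ with $A/\Prob(\Omega)$ in place of $A$.
\end{theorem}

\begin{proof}
Put $\eta=1/\ln n\le1/2$ and $L=\ln(n\eta^2/(AH_i))$. Then $L\le\ln n$, because $H_i\ge1$. We may assume $L>3$, since otherwise both bounds are trivial. Form $\theta'$ by giving bandit $i$ the mean $\mu^*+\eta\Delta_i$ and the variance $\sigma_i^2+(1+\eta)^2\Delta_i^2$. Then
\[
I_i=K((1+\eta)\Delta_i,\sigma_i)\le(1+\eta)^2K_i .
\]
Under $\theta'$, bandit $i$ is the only optimal one. Each $j\ne i$ has discrepancy $\Delta_j+\eta\Delta_i$, which is within a factor $1/\eta$ of $\Delta_i\vee\Delta_j$. By \eqref{eq:g}, $G(\theta')\le\Delta_iH_i/\eta$. Regularity gives
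\[
\eta\Delta_i\,\E'[n-T_i(n)]\le A\Delta_iH_i/\eta ,
\]
so $U=1-T_i(n)/n$ has $\E'[U]\le e^{-L}$. With $\tau=\E[T_i(n)]$, \eqref{eq:com} yields $\tau(1+\eta)^2K_i\ge(1-\tau/n)L-\ln2$. Therefore
\[
\tau\Big(K_i+\frac{\ln n}n\Big)\ge(1-2\eta)(L-\ln2)\ge L-3,
\]
which is \eqref{eq:lower1}. If $K_i\ge(\ln n)^2/n$, the bracket on the left is at most $(1+\eta)K_i$, and \eqref{eq:lower2} follows. For the conditional statement, repeat the argument using $\E'[U\mid\Omega]\le\E'[U]/\Prob(\Omega)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Take any $N\ge2$, any instance, any optimal bandit $*$, and any $\delta>0$. Put $G_\delta=\sum_{j\ne*}g(\Delta_j\vee\delta,\sigma_j)$. Under $\lpi$, for all $n\ge3$,
\begin{equation}\label{eq:upper}
\sum_{i:\Delta_i\ge\delta}\Delta_i\,\E[T_i(n)]\le\sum_{i:\Delta_i\ge\delta}\frac{\Delta_i}{K_i}\big(\ell_i(n)+13\ln\ln n\big)+C\,G_\delta .
\end{equation}
\end{theorem}

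The bandits omitted from the left side contribute at most $n\delta$ to the regret. They contribute nothing when $\delta$ is the least positive discrepancy, so $\lpi$ attains \eqref{eq:bk} on every instance. We postpone the proof in order to record two results on the sharpness of \eqref{eq:upper}.

\begin{theorem}\label{thm:opt}
On every instance with a unique optimal bandit, and for all $n\ge3$,
\begin{equation}\label{eq:opt}
R_{\lpi}(n)\le\B(n)+13\,\MBK\ln\ln n+C\,G(\theta).
\end{equation}
In particular, there is an absolute constant $A_0\ge1$ such that $\lpi$ is $(A_0\ln n,n)$-regular for all $n\ge3$. Conversely, let $n\ge8$ and $A\ge A_0\ln n$, and suppose that $K_i\ge(\ln n)^2/n$ for all sub-optimal $i$. Then every $(A,n)$-regular policy satisfies
\[
R_\pi(n)\ge\B(n)-\MBK\,(3\ln A+4).
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $\delta$ the least positive discrepancy, so that $G_\delta=G(\theta)$. Regularity follows from $\ell_i(n)\le\ln n$ and $\MBK\le2G$. For the converse, multiply \eqref{eq:lower2} by $\Delta_i$, sum over $i$, and use $\ln\ln n\le\ln A$.
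\end{proof}

Thus, for polylogarithmic $A\ge A_0\ln n$, the least regret of a regular policy is
\[
\B(n)+O\big(G(\theta)\ln\ln n\big),
\]
with an implied constant free of $N$ and $\theta$. A single policy attains it on all of these instances and at all horizons. The condition on $K_i$ excludes only bandits with $\Delta_i=O(\sigma_i\ln n/\sqrt n)$. For those we do not claim that the bounds match.

The next result shows that the coefficient $13$ in \eqref{eq:opt} cannot be replaced by any number below $1$, whatever the policy. Its proof is in the Appendix.

\begin{theorem}\label{thm:rem}
Let $N=2$ and $B\ge0$. There are constants $n_B,C_B$ with the following property. If $n\ge n_B$ and some policy satisfies $R_\pi(n)\le L\,\MBK+B\,G(\theta)$ on every instance, then
\[
L\ge\ln n+\ln\ln n-\ln\ln\ln n-C_B .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Divide time into blocks, block $m$ consisting of the $t$ with $e^m\le t<e^{m+1}$. Equality holds in \eqref{eq:policy} at $x=w_j$, so for $t\ge2N$ in a block $m\ge10$,
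\begin{equation}\label{eq:width}
7\ln m\le(T_j-1)K(w_j,S_j)\le3m,\qquad\text{and hence}\qquad w_j\ge S_j/\sqrt{T_j}.
\end{equation}

\emph{Good bandits.} As in \citet{Lat16}, we single out the bandits whose estimates are well behaved. Define
\[
\Phi_j^m=\max_{2\le k\le e^{m+1}}\exp\big\{(k-1)K(\bar X^j_k-\mu_j,S_j(k))\big\}.
\]
Call bandit $j$ \emph{$m$-good} if $\Phi^m_j\le m^4$ and $S_j(k)\ge\sigma_j/m^3$ for all $k\ge2$. This event depends only on the sequence $(X^j_k)_k$. Since $kS_j^2(k)/\sigma_j^2\sim\chi^2_{k-1}$, the Chernoff bound gives
\[
\Prob\big(S_j(k)<\sigma_j/m^3\big)\le(2e/m^6)^{(k-1)/2}.
\]
Together with Proposition~\ref{prop:max}, this shows that a bandit fails to be $m$-good with probability $p_m\le Cm^{-5/2}$. Fix an absolute constant $m_0\ge10$ such that $p_m\le1/2$ for $m\ge m_0$.

Suppose that $j$ is $m$-good and $t$ is in block $m$. By \eqref{eq:K}, $(T_j-1)K(\frac54|\bar X_j-\mu_j|,S_j)\le\frac{25}4\ln m$. Comparing with \eqref{eq:width},
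\begin{equation}\label{eq:good}
|\bar X_j-\mu_j|\le\tfrac45w_j,\qquad\text{and in particular}\qquad u_j\ge\mu_j .
\end{equation}

The rounds with $t<2N$ or $t<e^{m_0}$ cost at most $C\sum_j\Delta_j\le CG_\delta$. Consider any other $t<n$, in block $m$, at which a bandit $i$ with $\Delta_i\ge\delta$ is chosen. Let $u=u_i=\max_ju_j$. Call the round \emph{ordinary} if $u\ge\mu^*-\Delta_i/m$, and \emph{failed} otherwise. We bound the two kinds of round separately.

\medskip
\emph{Ordinary rounds.} Fix $i$. Give each $j\ne i$ the weight $a_j=g(\Delta_i\vee\Delta_j,\sigma_j)$, so that the total weight is $\Delta_iH_i$. Call block $m$ \emph{favorable} if the $m$-good bandits carry at least half of this weight. By Markov's inequality, this fails with probability at most $2p_m$. Let $\nu$ be the largest unfavorable $m\ge m_0$, or $0$ if there is none. Then $\nu$ is independent of the outcomes of bandit $i$, and $\E[\nu]\le\sum_m2mp_m\le C$. Put
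\[
\Lambda=\ell_i(n)+13\ln\ln n+\nu+4 .
\]

Take an ordinary round in which $i$ is chosen, with $k=T_i\ge4$ and $|\bar X_i-\mu_i|\le\Delta_i/2$. Write $D=\mu^*-\bar X_i$, $w=w_i$ and $\rho=1\vee(w/D)$. Then
\begin{equation}\label{eq:wD}
\tfrac12\Delta_i\le D\le\tfrac32\Delta_i,\qquad \tfrac25\Delta_i\le(1-2/m)D\le w\le\tfrac32\rho\Delta_i .
\end{equation}
We first show that
\begin{equation}\label{eq:stepa}
(k-1)K(w,S_i)\le\Lambda+2\ln\rho .
\end{equation}
In an unfavorable block this follows from \eqref{eq:policy} and $\ln t\le\nu+1$. In a favorable block, let $j\ne i$ be $m$-good. Its term in $\hat H_i(w)$ is $g(d_j,S_j)/w$, where $d_j=w\vee(u-\bar X_j)$. Since $u-\bar X_j\ge w_j$, \eqref{eq:good} shows that $u-\bar X_j$ is within a factor $5$ of $u-\mu_j$. Also
\[
\Delta_j-\Delta_i/10\le u-\mu_j\le\Delta_j+w .
\]
With \eqref{eq:wD}, this puts $w\vee(u-\mu_j)$ within a factor $\frac52\rho$ of $\Delta_i\vee\Delta_j$. So $d_j$ is within a factor $\frac{25}2\rho$ of $\Delta_i\vee\Delta_j$. By \eqref{eq:g} and $S_j\ge\sigma_j/m^3$, we get $g(d_j,S_j)\ge2a_j/(25\rho m^6)$. Summing over the good $j$ and using $w\le\frac32\rho\Delta_i$,
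\[
\hat H_i(w)\ge\frac{H_i}{38\rho^2m^6}.
\]
As $m\le\ln n$, substitution in \eqref{eq:policy} gives \eqref{eq:stepa}.

Next we pass from $w$ to $D$, and show that
\begin{equation}\label{eq:stepb}
(k-1)K(D,S_i)\le\Lambda+18 .
\end{equation}
If $w\le D$, then $\rho=1$. By \eqref{eq:K} and \eqref{eq:wD}, $K(D,S_i)\le(1+6/m)K(w,S_i)$. So \eqref{eq:stepb} follows from \eqref{eq:stepa} and \eqref{eq:width}. If $w>D$, we may assume $(k-1)K(D,S_i)\ge2$. The function $f(y)=(k-1)K(De^y,S_i)-2y$ then satisfies, for $y\ge0$,
\[
f'(y)=(k-1)\big(1-e^{-2K(De^y,S_i)}\big)-2\ge(k-1)\big(1-e^{-4/(k-1)}\big)-2\ge3(1-e^{-4/3})-2>0 .
\]
Hence $f(0)\le f(\ln\rho)\le\Lambda$, which again gives \eqref{eq:stepb}.

Bandit $i$ is chosen at most once with any given value of $T_i$. The number of its ordinary rounds is therefore at most
\[
2+\sum_{k\ge1}\mathbf 1\{|\bar X^i_k-\mu_i|>\Delta_i/2\}+\sum_{k\ge2}\mathbf 1\{(k-1)K(\mu^*-\bar X^i_k,S_i(k))\le\Lambda+18\}.
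\]
The first sum has mean at most $\sum_k2e^{-k\Delta_i^2/(8\sigma_i^2)}\le16\sigma_i^2/\Delta_i^2\le8/K_i$. To the second we apply Proposition~\ref{prop:renewal}, conditionally on $\nu$. By \eqref{eq:K}, the ordinary rounds of bandit $i$ have expected cost at most
\begin{equation}\label{eq:ordinary}
\frac{\Delta_i}{K_i}\big(\ell_i(n)+13\ln\ln n\big)+C\,g(\Delta_i,\sigma_i).
\end{equation}

\medskip
\emph{Failed rounds.} Take a failed round in block $m$, in which $i$ is chosen. Put $D_j=\mu^*-\bar X_j$ for all $j$. Every index is below $\mu^*$, so
\begin{equation}\label{eq:Dj}
D_j>w_j\ge S_j/\sqrt{T_j}\quad\text{for all }j .
\end{equation}
Let $Y_m$ be the least discrepancy of an $m$-good bandit other than $*$, or $\max_j\Delta_j$ if there is no such bandit. By definition of a failed round, $\Delta_i<m(\mu^*-u)$. Since $u\ge\bar X_*$, and $u\ge\mu_j$ for good $j$, the cost of the round satisfies
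\begin{equation}\label{eq:twobounds}
\Delta_i\le mD_*\qquad\text{and}\qquad\Delta_i\le mY_m .
\end{equation}
In particular $D_*\ge\delta/m$. List the discrepancies of the bandits other than $*$ as $\Delta_{(1)}\le\dots\le\Delta_{(N-1)}$. These bandits are good independently, each with probability at least $1/2$. By Chebyshev's sum inequality,
\begin{equation}\label{eq:Y}
\E[Y_m]\le\sum_{r=1}^{N-1}2^{-(r-1)}\Delta_{(r)}\le\frac{2G_\delta}{N-1}.
\end{equation}

Since $D_*>w_*$, inequality \eqref{eq:policy} fails for bandit $*$ at $x=D_*$. Therefore
\begin{equation}\label{eq:Phi}
\Phi^m_*>\frac{m^7e^m}{\hat H_*(D_*)},\qquad\text{where}\qquad
\hat H_*(D_*)\le N-1+\frac1{D_*}\sum_{j\ne*}\Big(D_j+\frac{S_j^2}{D_*\vee D_j}\Big).
\end{equation}
We bound the last sum by a variable that does not involve bandit $*$. Let $g_j=g(\Delta_j\vee\delta,\sigma_j)$ and
\[
V_j=1\vee\max_{2\le k\le e^{m+1}}\frac{S_j(k)+\sqrt k\,|\bar X^j_k-\mu_j|}{\sigma_j}.
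\]
We have $S_j(k)\le\max_{s\le k}|X^j_s-\mu_j|$. So $V_j-1$ is at most twice the largest absolute value among at most $2e^{m+1}$ standard normal variables, and $\E[V_j^2]\le Cm$. The terms of the sum are bounded as follows.
\begin{itemize}
\item By \eqref{eq:g}, $D_j\le\Delta_j+\sigma_jV_j\le2V_j^2g_j$.
\item If $\Delta_j<\delta$, then $S_j^2/D_*\le m\sigma_j^2V_j^2/\delta\le mV_j^2g_j$.
\item If $\Delta_j\ge\delta$, then $\Delta_j\le D_j+|\bar X_j-\mu_j|$ and \eqref{eq:Dj} give
\[
\frac{S_j^2}{D_j}\le\frac{S_j^2+S_j\sqrt{T_j}\,|\bar X_j-\mu_j|}{\Delta_j}\le V_j^2g_j .
\]
\end{itemize}
The sum in \eqref{eq:Phi} is thus at most $\Gamma_m=2m\sum_{j\ne*}V_j^2g_j$, and $\E[\Gamma_m]\le Cm^2G_\delta$.

Put $z_m=m^7e^m/(2(N-1))$. If $\Phi^m_*<z_m$, then \eqref{eq:Phi} forces $\Gamma_m/D_*>N-1$, and hence $D_*\le2\Gamma_m\Phi_*^m/(m^7e^m)$. By \eqref{eq:twobounds}, every failed round of block $m$ costs at most
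\begin{equation}\label{eq:cost}
mY_m\mathbf 1\{\Phi^m_*\ge z_m\}+\frac{2\Gamma_m\min(\Phi^m_*,z_m)}{m^6e^m}.
\end{equation}
The pair $(Y_m,\Gamma_m)$ is independent of $\Phi^m_*$. Only blocks with $e^{m+1}>2N$ matter, and for these $e\le z_m\le e^{3m}$. Proposition~\ref{prop:max} gives $\Prob(\Phi^m_*\ge z)\le Cm^{3/2}/z$ for $e\le z\le z_m$. Integrating, $\E[\min(\Phi^m_*,z_m)]\le Cm^{5/2}$. The block has at most $e^{m+1}$ rounds. By \eqref{eq:Y} and \eqref{eq:cost}, its failed rounds have expected cost at most
\[
C\,G_\delta\big(m^{-9/2}+m^{-3/2}\big).
\]
The sum over $m$ is at most $CG_\delta$. Adding \eqref{eq:ordinary} over the bandits with $\Delta_i\ge\delta$ proves \eqref{eq:upper}.
\end{proof}

\noindent{\bf Remark 2} Ties: If several bandits are optimal, $G_\delta$ contains the variances of all but one of them. Some such dependence is forced by \eqref{eq:opt}. Let bandits $1,2$ be $N(-1,n^{0.9})$ and bandit $3$ be $N(0,1)$. Any policy satisfying \eqref{eq:opt} has $\E[T_1(n)+T_2(n)]\le(0.4+o(1))n^{0.9}\ln n$. Form $\theta'$ by raising the first two means to $1$, so that $I_1=I_2=2n^{-0.9}$. Then \eqref{eq:com} with $U=T_3(n)/n$ gives regret at least $n^{0.2-o(1)}$ on $\theta'$, although $G(\theta')=2$. For $N\ge3$, therefore, it matters that regularity is required only on instances with a unique optimal bandit.

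\medskip
\noindent{\bf Remark 3} Worst Case Regret: Take $N=2$, with bandit $1$ sub-optimal, $\sigma_1=1$ and $\sigma_2=\Delta_1=\sqrt{(\ln n)/n}$. Then $H_1=2$. By \eqref{eq:lower1}, every $(\sqrt n,n)$-regular policy has regret at least $(\frac13-o(1))\sqrt{n\ln n}$. In contrast, for unit variances \citet{Lat18} obtains a uniform logarithmic bound together with worst case regret of order $\sqrt n$.

\section{A Comparison of $\lpi$ and Local Index Policies}\label{sec:comp}

Under $\lpi$, the index of each bandit uses the sample variances of the others. We now show that some such exchange of information is necessary.

Let $N=2$. In a \emph{local index policy}, bandit $i$ has, after $k\ge0$ samples, an index $v_i(k)\in[-\infty,\infty]$. It is an arbitrary measurable function of $X^i_1,\dots,X^i_k$, and the function may depend on $i$ and on the horizon $n$. The bandit with the larger index is sampled, and ties go to a fixed bandit.

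\citet{GK26} showed that local indices with no access to time cannot have polylogarithmic regret in general. Knowledge of the horizon removes that obstacle. For example, take $z=n(\ln n)^2$ and
\[
v_i(k)=\bar X^i_k+S_i(k)\sqrt{z^{2/(k-1)}-1},\qquad v_i(0)=v_i(1)=\infty .
\]
By Proposition~\ref{prop:max}, the optimal bandit's index falls below $\mu^*$ with probability $O(1/n)$. Proposition~\ref{prop:renewal}, with a normal tail bound for the events $\bar X^i_k\ge\mu^*$, then gives $\E[T_i(n)]\le(\ln z+C)/K_i+C$. So there are regular local policies with the main term $\MBK\ln n$ of $\cpi$. Over almost the whole range of $\sigma_*$ in which \eqref{eq:two} is positive, none does better.

\begin{theorem}\label{thm:local}
Let $N=2$ and $n\ge3$, and let $\pi$ be an $(A,n)$-regular local index policy. Suppose that bandit $1$ is sub-optimal, with
\[
K_1\ge\frac{3(\ln n)^2}n\qquad\text{and}\qquad\sigma_*^2\le\frac{n\Delta_1^2}{A(\ln n)^3}.
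\]
Then
\[
R_\pi(n)\ge\MBK\big(\ln n-\ln A-2\ln\ln n-C\big).
\]
\end{theorem}

\begin{proof}
Local indices rank bandits transitively. We use this to compare the noisy optimal bandit with a quiet one of slightly larger mean, against which Theorem~\ref{thm:lower} requires the full $\ln n$.

We may assume $\ln n\ge18$ and $A\le n/\ln n$, since otherwise the claim is trivial for large $C$. Order index values lexicographically with the tie-breaking priority, so that indices of different bandits are never equal. Put $J_i(k)=\min_{s\le k}v_i(s)$. For $0\le k<t\le n$,
\begin{equation}\label{eq:order}
T_1(t)\ge k+1\iff J_1(k)>J_2(t-k-1).
\end{equation}
Indeed, let $l=t-k-1$. Exactly one of $T_1(t)\ge k+1$ and $T_2(t)\ge l+1$ holds. If $J_1(k)>J_2(l)=v_2(s)$ with $s\le l$, then bandit $2$ cannot receive its sample number $s+1$ while $T_1\le k$, so the first alternative holds. The other case is symmetric.

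Let $m=\lfloor n/2\rfloor$ and $x=\Delta_1/\ln n$. Let $P,Q$ be the given laws of bandits $1,2$, and put
\[
P'=N(\mu^*+x,x^2),\qquad Q'=N(\mu^*+2x,x^2).
\]
Draw four independent outcome sequences with these laws. Write $J_P,J_{P'}$ for $J_1$, and $J_Q,J_{Q'}$ for $J_2$, computed along the corresponding sequences.

By regularity, $\E[T_1(n)]\le2A$ on the instance $(P',Q')$, and $\E[T_2(n)]\le A(1+\sigma_*^2/x^2)$ on $(P',Q)$. Apply \eqref{eq:order} with $t=2m-1$ and $k=m-1$. Markov's inequality gives
\begin{align*}
\Prob\big(J_{P'}(m-1)>J_{Q'}(m-1)\big)&\le2A/m,\\
\Prob\big(J_Q(m-1)>J_{P'}(m-1)\big)&\le A(1+\sigma_*^2/x^2)/m .
\end{align*}
Hence the event $\Omega=\{J_{Q'}(m-1)>J_Q(m-1)\}$ has
\[
\Prob(\Omega)\ge1-\frac{3A+n/\ln n}{m}\ge1-\frac9{\ln n}\ge\frac12 .
\]

Let $T'$ be the value of $T_1(m)$ on $(P,Q')$, and let $T$ be the value of $T_1(n)$ on $(P,Q)$. If $\Omega$ occurs and $T'\ge k+1$, then by \eqref{eq:order},
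\[
J_P(k)>J_{Q'}(m-k-1)\ge J_{Q'}(m-1)>J_Q(m-1)\ge J_Q(n-k-1),
\]
so $T\ge k+1$. It follows that $\E[T]\ge\Prob(\Omega)\,\E[T'\mid\Omega]$.

Regret increases with time, so $\pi$ is also $(A,m)$-regular. The event $\Omega$ does not involve the $P$-sequence. On $(P,Q')$ we have $H_1\le2$, and the divergence $K_1'=K(\Delta_1+2x,\sigma_1)$ satisfies
\[
(\ln m)^2/m\le K_1\le K_1'\le(1+2/\ln n)^2K_1 .
\]
The conditional form of \eqref{eq:lower2}, at horizon $m$, gives
\[
\E[T'\mid\Omega]\ge\frac{\ln(m/2)-\ln(2A)-2\ln\ln n-4}{K_1'}.
\]
We may assume that the numerator is positive, and it is at most $\ln n$. The factors $1-9/\ln n$ and $(1+2/\ln n)^{-2}$ therefore reduce it by at most an absolute constant. Multiplying by $\Delta_1$ completes the proof.
\end{proof}

Theorem~\ref{thm:local} does not cover indices that depend on the current time, so we treat $\cpi$ directly. The proof is in the Appendix.

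\begin{proposition}\label{prop:chk}
Let bandit $1$ be $N(-1,1)$ and bandit $2$ be $N(0,\sigma_*^2)$, where $\sigma_*^2=o(n/\ln n)$. Then $R_{\cpi}(n)\ge(1-o(1))\,\MBK\ln n$.
\end{proposition}

On this family of instances, $\MBK=2/\ln2$ whatever the value of $\sigma_*$. Take $A=(\ln n)^2$ and fix $a\in[0,1)$. Theorems~\ref{thm:opt} and~\ref{thm:local} and Proposition~\ref{prop:chk} give the following values of $R_\pi(n)/\MBK$ as $n\to\infty$.

\begin{center}
\begin{tabular}{|l||c|c|}
\hline
 & $\sigma_*^2=n^a$ & $\sigma_*^2=n/(\ln n)^5$\\
\hline\hline
$\cpi$ & $\ge(1-o(1))\ln n$ & $\ge(1-o(1))\ln n$\\
Best regular local index policy & $\ln n+O(\ln\ln n)$ & $\ln n+O(\ln\ln n)$\\
Best regular policy & $(1-a)\ln n+O(\ln\ln n)$ & $O(\ln\ln n)$\\
$\lpi$ & $(1-a)\ln n+O(\ln\ln n)$ & $O(\ln\ln n)$\\
\hline
\end{tabular}
\end{center}

So the asymptotically optimal policy $\cpi$ can exceed the best regular regret at horizon $n$ by a factor of order $\ln n/\ln\ln n$, and no choice of local indices removes this loss.

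\appendix
\section{Additional Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:max}]
We use the scale invariant mixture martingales of \citet{Lai76} and \citet{WR23}. Take $\mu=0$ and $\sigma=1$, and put $\hat r_k=\bar X_k^2/(\bar X_k^2+S^2(k))$. For $c>0$ define
\[
W^c_k=\sqrt{\frac c{k+c}}\,\Big(1-\frac{k\hat r_k}{k+c}\Big)^{-k/2}.
\]
The direction of an $N(0,\Sigma)$ vector in $\mathbb R^k$ has density $(\det\Sigma)^{-1/2}(v^\top\Sigma^{-1}v)^{-k/2}$ with respect to the uniform law on the sphere. Take $\Sigma=I+\mathbf 1\mathbf 1^\top/c$, which corresponds to adding a common $N(0,1/c)$ mean to the observations. Then $W_k^c$ is the likelihood ratio for the direction of $(X_1,\dots,X_k)$. Each direction determines the earlier ones, so $(W^c_k)_k$ is a nonnegative martingale of mean one in the filtration they generate.

Fix $2\le k\le n$, and put $q=z^{-2/(k-1)}$ and $r=1-q$. The inequality $(k-1)K(\bar X_k,S(k))\ge\ln z$ is equivalent to $\hat r_k\ge r$. From $y/(1+y)\le1-e^{-y}\le y$ and $z\ge e$ we get $1\le kr\le4\ln z$. Let $c$ be the integer power of $2$ in $(q/(2r),q/r]$. Then $z^{-2}/2<c\le k$, and $s=c/(k+c)$ satisfies
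\[
\frac q{16\ln z}\le s\le\frac q{kr}.
\]
On the event $\hat r_k\ge r$, therefore,
\[
W^c_k\ge\sqrt s\,(q+rs)^{-k/2}\ge\frac{q^{-(k-1)/2}}{4\sqrt{\ln z}}\Big(1+\frac1k\Big)^{-k/2}\ge\frac z{7\sqrt{\ln z}} .
\]
The interval $(z^{-2}/2,n]$ contains at most $\log_2(4nz^2)$ powers of $2$. Apply the maximal inequality for nonnegative martingales to each of them, and add.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:renewal}]
Write $K=K(\Delta,\sigma)$ and $\hat K_k=K(\mu+\Delta-\bar X_k,S(k))$. Put $a=e^{-K}$ and $b=\sqrt{1-a^2}$, so that $b^2\le2K$. Define
\[
Y_s=\mu+\Delta-X_s,\qquad V_s=\big(a+b(X_s-\mu)/\sigma\big)^2 .
\]
Minimizing a quadratic in $\lambda$, and then choosing $\lambda=\Delta/(\sigma^2+\Delta^2)$, we find
\[
e^{-2\hat K_k}=\min_\lambda\frac1k\sum_{s\le k}(1-\lambda Y_s)^2\le e^{-2K}\,\frac1k\sum_{s\le k}V_s .
\]
Let $\xi_s=K+(1-V_s)/2$ and $W_k=\sum_{s\le k}\xi_s$. Since $\ln y\le y-1$, we have $\hat K_k\ge W_k/k$. Since $\xi_s\le K+\frac12$, it follows that $(k-1)\hat K_k\ge W_k-K-\frac12$. So it suffices to bound the expected number of $k\ge1$ with $W_k\le L'$, where $L'=L+K+\frac12$.

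The steps have mean $K$ and variance $a^2b^2+b^4/2\le2K$. Let $\tau$ be the first $k$ with $W_k>L'$. \citet[Theorem~1]{Lor70} states that, for i.i.d.\ steps with positive mean, the expected excess over any nonnegative level is at most $\E[(\xi_1)_+^2]/\E[\xi_1]$. Here this is at most $K+2$. By Wald's identity,
\[
\E[\tau-1]\le\frac{L'+2}K=\frac{L+5/2}{K}+1 .
\]
The expected number of $k>\tau$ with $W_k\le L'$ is at most $\sum_{k\ge1}\Prob(W_k<0)$. With $y=b^2/4\le1/4$, a Gaussian integral gives
\[
\ln\E\big[e^{(V_1-1)/8}\big]=-\frac{\ln(1-y)+y}2+\frac{a^2y}{8(1-y)}\le\frac{y\,(2y+a^2)}{8(1-y)}\le\frac{b^2}{24}\le\frac K{12}.
\]
Hence $\E[e^{-\xi_1/4}]\le e^{-K/6}$, and $\sum_{k\ge1}\Prob(W_k<0)\le6/K$. Adding the two contributions proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rem}]
We divide an error probability among many scales, an idea that goes back to \citet{Far64}. Write $\lambda=\ln n$ and $L'=0\vee(L+B/2)$. We take $n$ large, and may assume $L'\le2\lambda$. By \eqref{eq:K}, the hypothesis gives $\E[T_i(n)]\le L'/K_i+B$ for the sub-optimal bandit $i$.

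Let bandit $2$ be $N(0,s^2)$, with $s$ so small that $K(1/n,s)\ge2\lambda$. Under $\Prob_0$, let bandit $1$ be $N(1/n,1)$. Then $\E_0[T_2(n)]\le B+1$, so
\[
\Prob_0\big(T_1(n)\le n/2\big)\le\alpha,\qquad\text{where }\alpha=2(B+1)/n .
\]
Let $\bar r=\lfloor\lambda/(20\ln\lambda)\rfloor$. For $1\le r\le\bar r$, let bandit $1$ be $N(-d_r,1)$ under $\Prob_r$, where $d_r=\lambda^{-5r}\ge n^{-1/4}$. Its divergence from $N(1/n,1)$ is
\[
\kappa_r=\tfrac12(d_r+1/n)^2\le(1+1/\lambda)K(d_r,1).
\]
Consequently $\kappa_r\E_r[T_1(n)]\le L'+3$.

The events $F_r=\{\lambda^{10r-4}<T_1(n)\le\lambda^{10r+4}\}$ are disjoint subsets of $\{T_1(n)\le n/2\}$. Choose $r$ with $\Prob_0(F_r)\le\alpha/\bar r$. Markov's inequality gives $\Prob_r(T_1(n)>\lambda^{10r+4})\le5\lambda^{-3}$. For $k=\lfloor\lambda^{10r-4}\rfloor$, the event $\{T_1(n)\le k\}$ depends on bandit $1$ only through its first $k$ outcomes. By Pinsker's inequality,
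\[
\Prob_r\big(T_1(n)\le k\big)\le\alpha+\sqrt{k\kappa_r/2}\le\alpha+\lambda^{-2}.
\]
So $\Prob_r(F_r)\ge1-2\lambda^{-2}$. Now \eqref{eq:com}, with $U$ the indicator of $F_r$, yields
\[
L'+3\ge(1-2\lambda^{-2})\ln(\bar r/\alpha)-\ln2\ge\ln n+\ln\ln n-\ln\ln\ln n-C_B .
\]
For large $n$ this forces $L'=L+B/2$, and the claim follows after enlarging $C_B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chk}]
Fix $\epsilon\in(0,1)$ and let $k_n=\lfloor(1-\epsilon)\ln n/K(1+\epsilon,1)\rfloor$. For $t\ge n/2$ and $3\le k\le k_n$, the index of bandit $1$ after $k$ samples is at least
\[
\bar X^1_k+S_1(k)\sqrt{(n/2)^{2/k_n}-1}.
\]
The square root converges to a limit greater than $1+\epsilon$. Almost surely $\bar X^1_k\to-1$ and $S_1(k)\to1$, and for each fixed $k$ the index itself tends to infinity with $t$. So, with probability tending to one, the index exceeds $\epsilon$ for all these $t$ and $k$.

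The largest index of bandit $2$, over sample sizes in $[n/4,n]$ and times $t\le n$, is $O(\sigma_*\sqrt{(\ln n)/n})$ in probability. It is therefore below $\epsilon$ with probability tending to one.

On the intersection of these two events we have $T_1(n)>k_n$ for large $n$, since otherwise bandit $1$ would be chosen at every $t\in[n/2,n)$. Hence $\liminf R_{\cpi}(n)/\ln n\ge(1-\epsilon)/K(1+\epsilon,1)$. Letting $\epsilon\to0$ gives the claim.
\end{proof}

\end{document}
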